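\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathds 1}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\head}[1]{\vskip 4mm\noindent #1\par\nobreak\vskip 2mm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\noindent EXACTLY UNBIASED AND EFFICIENT ESTIMATION OF THE DRIFT PARAMETERS
OF THE COX--INGERSOLL--ROSS PROCESS: CONTINUOUS OBSERVATIONS
\vskip 5mm

\noindent Key Words: Cox--Ingersoll--Ross process, continuous observations,
unbiased estimation, strong consistency, asymptotic efficiency.
\begin{center}
Claude\\
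Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

Let the solution of $dr_t=(a-br_t)dt+\sigma\sqrt{r_t}dW_t$ be observed on a fixed
interval $[0,T]$. We construct an estimator of $(a,b)$ that is exactly unbiased for
every $T>0$ and all positive $a$, $b$, $\sigma$, whether or not the process reaches
zero. On the same parameter set it is strongly consistent and asymptotically
efficient, with convergence of all moments. The estimator of $b$ is unbiased even
conditionally on $r_T$, and it minimizes every convex risk among estimators with this
property. Its $p$th moment is finite for $p<1+(bT/2\pi)^2$ and infinite for
$p>1+(bT/2\pi)^2$.

\head{1. INTRODUCTION}

Let $W$ be a Wiener process and $a,b,\sigma>0$. The process of \citet{CIR}, or CIR
process, solves the equation
\begin{equation}\label{cir}
dr_t=(a-br_t)dt+\sigma\sqrt{r_t}\,dW_t,\qquad r_0>0.
\end{equation}
A continuous record $\{r_t,t\in[0,T]\}$ determines $\sigma$ through the quadratic
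variation, so the unknown parameter is $(a,b)$.

The maximum likelihood estimator was studied by \citet{Overbeck} and
\citet{BK12,BK13}. It is asymptotically efficient for $2a>\sigma^2$. For
$2a<\sigma^2$ its formula breaks down when $r$ hits zero, and \citet{Overbeck}
modified it to cover this singular case. Weighted least squares estimators that allow
visits to zero were considered by \citet{duRoy}.

\citet{DMR} introduced the moment estimator
\begin{equation}\label{dmr}
\tilde b_T=\frac{\sigma^2}{2}\cdot
\frac{T\int_0^Tr_t\,dt}{T\int_0^Tr_t^2\,dt-\bigl(\int_0^Tr_t\,dt\bigr)^2},
\qquad \tilde a_T=\frac{\tilde b_T}{T}\int_0^Tr_t\,dt .
\end{equation}
Their main theorem states that it is strongly consistent for all positive $a$, $b$,
$\sigma$. Later \citet{PrR} proved its asymptotic normality, and \citet{PoR} proved
convergence of its moments, so that its bias is $o(T^{-1/2})$. Its limiting
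covariance matrix is not the efficient one for any value of the parameters, see
Section~6.

On intervals of moderate length these estimators are seriously biased. For
$a=b=\sigma=1$ and $T=10$, the simulations of \citet{DMR} give the mean value $1.45$
for the maximum likelihood estimator of $b$ and $1.64$ for $\tilde b_T$. Several papers
deal with this effect in mean-reverting models. \citet{PY05} reduced the bias by the
jackknife, \citet{TC} expanded it and applied the bootstrap, and \citet{Yu} refined
the expansion for slowly reverting Ornstein--Uhlenbeck processes. All these
corrections are approximate. The sequential method of \citet{Novikov} removes the
bias of a single unknown parameter exactly, but its observation time is random and
unbounded. Its truncated versions for the CIR process \citep{BNP} have guaranteed
mean square accuracy, but are not designed to be unbiased.

In this paper we strengthen the theorem of \citet{DMR} without changing its
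assumptions. We construct an estimator $(a_T^*,b_T^*)$ that, for all positive $a$,
$b$, $\sigma$, is strongly consistent (Theorem~\ref{th:strong}), is asymptotically
efficient (Theorem~\ref{th:eff}), and satisfies
\[
\E a_T^*=a,\qquad \E b_T^*=b\qquad\text{for every }T>0
\]
(Theorem~\ref{th:unb}). The last theorem also gives a finite-sample optimality
property of $b_T^*$ and the critical order of its moments. To the best of our
knowledge, the existence of an unbiased estimator of $(a,b)$ on a fixed interval was
not known even for $2a>\sigma^2$. The price is computational: unlike \eqref{dmr}, the
new estimator requires the inversion of an explicit Laplace transform.

The construction starts from the fact that the bridges of $r$ form an exponential
family in $b^2$ \citep{Yor,PY82}. Thus we have to estimate the square root of a
natural parameter, which leads to a derivative of order $1/2$. For independent
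samples, such use of completeness and Laplace inversion is classical
\citep{LS,WMI,Tate}, and efficiency of the resulting estimators was studied by
\citet{Portnoy}. We also borrow the reversed martingale argument known for
$U$-statistics \citep{Berk}. The main difficulty here is to show that the formal
solution is really an integrable unbiased estimator, on both sides of the boundary
$2a=\sigma^2$, and to find its moments. For this we use a group of deterministic time
changes. Time changes of Bessel processes are a known tool \citep{PY82}, and
\citet{DVMU} derived integration by parts formulas from them.

Section~2 collects known facts. The estimator is defined in Section~3, and its
finite-sample properties are proved in Section~4. Section~5 treats its asymptotic
behavior. Section~6 compares it with \eqref{dmr}.

\head{2. PRELIMINARIES}

Put $X=2r/\sigma^2$, $x=X_0$, $\alpha=2a/\sigma^2$, $\nu=\alpha-1$ and $k=b/2$. Then
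\begin{equation}\label{X}
dX_t=(\alpha-2kX_t)dt+\sqrt{2X_t}\,dW_t .
\end{equation}
We denote the law of $X$ by $\prob^{\nu,k}$, or simply by $\prob$. The parameter set
is $\nu>-1$, $k>0$, and $k=0$ serves only for reference measures. Let
\[
\tau=\inf\{t:X_t=0\},\qquad U_T=\frac14\int_0^T\frac{dt}{X_t},\qquad
V_T=\int_0^TX_t\,dt,
\]
and, with $I_m$ denoting the modified Bessel function,
\[
\Phi_T(y;m,k)=\frac{k}{\sinh kT}\,e^{-(x+y)k\coth kT}\,
I_m\Bigl(\frac{2k\sqrt{xy}}{\sinh kT}\Bigr).
\]
The letters $c$, $C$ stand for positive constants that may depend on the parameters.

\begin{prop}\label{pr}
Let $\nu>-1$ and $k\ge0$.
\begin{enumerate}[1)]
\item If the drift in \eqref{X} is replaced by $\alpha-g(t)X_t$, where $g$ is
continuous and nonrandom, then the law of the solution on $[0,T]$ has the density
$\exp\{-\frac12\int_0^Tg\,(dX_t-\alpha\,dt)-\frac14\int_0^Tg^2X_t\,dt\}$
with respect to $\prob^{\nu,0}$. In particular,
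\begin{equation}\label{gir}
d\prob^{\nu,k}/d\prob^{\nu,0}=\exp\{-k(X_T-X_0-\alpha T)-k^2V_T\}.
\end{equation}
\item Almost surely, $\tau=\infty$ if $\nu\ge0$, and $\tau<\infty$ if $\nu<0$. On
$\{\tau>T\}$ the laws on $[0,T]$ satisfy
$d\prob^{\nu,0}/d\prob^{0,0}=(X_T/x)^{\nu/2}e^{-\nu^2U_T}$.
\item For each $T$ we have $X_T>0$ a.\,s., and
\[
\E^{\nu,0}[e^{-k^2V_T};X_T\in dy]=(y/x)^{\nu/2}\Phi_T(y;\nu,k)\,dy.
\]
\item A sum of independent solutions of \eqref{X} with the same $k$ is again a
solution; the values of $\alpha$ and the initial values add up. For every initial
value and every $\theta\ge0$,
\begin{equation}\label{bond}
\E e^{-\theta V_t}\le e^{\alpha kt}\bigl(\cosh t\sqrt\theta\bigr)^{-\alpha}.
\end{equation}
\item If $k>0$, then $\sup_t\E e^{cX_t}<\infty$ for some $c>0$. As $T\to\infty$, the
law of $X_T$ converges in total variation to a gamma law, and
$V_T/T\to\alpha/(2k)$, $X_T/T\to0$ a.\,s.
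\end{enumerate}
\end{prop}

For statements 1)--3) see \citet{Yor}, \citet{PY82} and \citet[Ch.~XI]{RY}. The
additivity in 4) is due to \citet{SW}; like 1), it also holds for the initial value
zero. Inequality \eqref{bond} follows from the bond price formula of \citet{CIR}. The
first two assertions of 5) follow from the noncentral chi-square law of $X_t$, and
the a.\,s.\ limits can be found in \citet[Thm.~1 and its proof]{DD}.

We call a functional $\xi$ of $\{X_t,t\in[t_0,t_1]\}$ \emph{conditionally unbiased}
for $g(k)$ on $[t_0,t_1]$ if it does not involve $(\nu,k)$ and, for all $\nu>-1$ and
$k>0$,
\[
\E|\xi|<\infty,\qquad \E[\xi\mid X_{t_0},X_{t_1}]=g(k)\quad\text{a.\,s.}
\]
By the Markov property, $\xi$ is then conditionally unbiased on every larger
interval. For the same reason, a product of such functionals over adjacent intervals,
if integrable, is conditionally unbiased for the product of their targets.

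\head{3. CONSTRUCTION OF THE ESTIMATOR}

The integral $U_T$ is of no use after the time $\tau$, so we replace it by
\[
J_T=\begin{cases}U_T,&\tau>T,\\[1mm]
\limsup_{t\uparrow\tau}\,(4U_t)^{-1}\log X_t,&\tau\le T,\end{cases}
\]
and put $S_T=(X_T,J_T,V_T)$. The next lemma describes the law of $S_T$. Its first
assertion goes back to \citet{Overbeck}.

\begin{lem}\label{l:law}
If $\nu<0$, then $J_T=\nu$ a.\,s.\ on $\{\tau\le T\}$. There is a Borel function
$f_T(y,j,v)\ge0$ of $T,y>0$, $j\in(-1,0)\cup(0,\infty)$ and $v\in\mathbb R$, not
depending on $(\nu,k)$, such that, with $\ell=(y/x)^{\nu/2}e^{-k(y-x-\alpha T)}$,
\begin{align*}
\prob(\tau>T,X_T\in dy,U_T\in du,V_T\in dv)
 &=\ell\,e^{-\nu^2u-k^2v}f_T(y,u,v)\,dy\,du\,dv,\\
\prob(\tau\le T,X_T\in dy,V_T\in dv)
 &=\ell\,e^{-k^2v}f_T(y,\nu,v)\,dy\,dv\qquad(\nu<0).
\end{align*}
It vanishes for $v\le0$. It is smooth in $(T,y,j,v)$ for $j>0$, and smooth in
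$(T,y,v)$ for each $j<0$.
\end{lem}

\begin{proof}
1. For $t<\tau$, It\^o's formula gives $\log X_t=\log x+4\nu U_t-2kt+M_t$, where $M$
is a local martingale with $\langle M\rangle=8U$. On $\{\tau<\infty\}$ the left-hand
side tends to $-\infty$ as $t\uparrow\tau$, which is impossible if $U$ stays bounded.
Hence $U_t\to\infty$ and $M_t/U_t\to0$, and the first assertion follows.

2. Consider the measure $dT\,\prob^{0,0}((X_T,U_T,V_T)\in\cdot)$ on
$(0,\infty)^2\times\mathbb R^2$. By It\^o's formula it is annihilated, as a
distribution, by the adjoint of $Y_1^2+Y_0$, where
\[
Y_1=\sqrt y\,\partial_y,\qquad
Y_0=\partial_T+(\alpha-\tfrac12)\partial_y+(4y)^{-1}\partial_u+y\partial_v
\]
with $\alpha=1$. The fields $\partial_y$, $Y_0$,
$[\partial_y,Y_0]=-(4y^2)^{-1}\partial_u+\partial_v$ and
$[\partial_y,[\partial_y,Y_0]]=(2y^3)^{-1}\partial_u$ span the tangent space at every
point. By \citet[Thm.~1.1]{Hor} the adjoint is hypoelliptic, so the measure has a
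smooth density $f_T(y,u,v)$. By weak continuity in $T$, this is the density of
$(X_T,U_T,V_T)$ for every $T$.

For $\nu<0$ we argue in the same way, without the variable $u$, for the measure
$dT\,\prob^{\nu,0}(\tau\le T,(X_T,V_T)\in\cdot)$. It\^o's formula is now applied from
the time $\tau$, at which test functions supported in $\{y>0\}$ vanish. We write the
resulting density as $(y/x)^{\nu/2}f_T(y,\nu,v)$. It is Borel in $\nu$ as a limit of
local averages. It remains to apply Proposition~\ref{pr}, 1)--2).
\end{proof}

By Proposition~\ref{pr}, 3), the function $f_T$ is determined by the following
transforms, valid for almost all $y$ and all $k>0$:
\begin{align}
\int_0^\infty\!\!\int_0^\infty e^{-m^2u-k^2v}f_T(y,u,v)\,du\,dv
 &=\Phi_T(y;m,k),\qquad m\ge0,\label{L1}\\
\int_0^\infty e^{-k^2v}f_T(y,j,v)\,dv
 &=\Phi_T(y;j,k)-\Phi_T(y;-j,k),\quad j<0.\label{L2}
\end{align}
Introduce its integral of order $1/2$ and two statistics:
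\[
F_T(y,j,v)=\int_0^\infty\frac{f_T(y,j,v-w)}{\sqrt{\pi w}}\,dw,\qquad
K_T=\frac{\partial_vF_T}{f_T}(S_T),\qquad Q_T=\frac{F_T}{f_T}(S_T).
\]
The function $F_T$ is as smooth as $f_T$. We define the estimator by
\begin{equation}\label{est}
b_T^*=2K_T,\qquad
a_T^*=\frac1T\Bigl(r_T-r_0+b_T^*\int_0^Tr_t\,dt+\frac{\sigma^2}{2}Q_T\Bigr).
\end{equation}
For each $T$, the event that $f_T(S_T)$ is zero or undefined has probability zero. On
this event we set $(a_T^*,b_T^*)=(\tilde a_T,\tilde b_T)$.

\begin{lem}\label{l:RB}
If $\xi$ is conditionally unbiased for $k$ on $[0,T]$, then $\E[\xi\mid S_T]=K_T$
a.\,s.\ for all $\nu>-1$, $k>0$. The same holds with $1/k$ and $Q_T$ in place of $k$
and $K_T$.
\end{lem}

\begin{proof}
1. On $\{\tau>T\}$ all the measures $\prob^{\nu,k}$ are equivalent, and their mutual
densities are functions of $S_T$. Hence on this event $\E[\xi\mid S_T]$ has a version
$g(S_T)$ that is the same for all parameters. Conditional unbiasedness for $\nu\ge0$
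gives, for almost all $y$,
\begin{equation}\label{id}
\iint g f_T\,e^{-\nu^2u-k^2v}\,du\,dv=k\iint f_T\,e^{-\nu^2u-k^2v}\,du\,dv,
\end{equation}
with absolutely convergent integrals. We obtain this first for rational $\nu\ge0$,
$k>0$, and then for all of them by continuity.

The passage from $f_T$ to $F_T$ divides the transform by $k$, and integration in $v$
divides it by $k^2$. By \eqref{id}, the functions $\int_0^v(gf_T)(y,u,w)\,dw$ and
$F_T(y,u,v)$ therefore have the same Laplace transform. Consequently
$gf_T=\partial_vF_T$ almost everywhere.

2. Let $\nu<0$. Equality \eqref{id} involves only $\nu^2$, so it still gives
$\E[(\xi-k)\ind_{\tau>T}\mid X_T]=0$. It follows that
\begin{equation}\label{hit}
\E[(\xi-k)\ind_{\tau\le T}\mid X_T]=0 .
\end{equation}
By \eqref{gir}, on $\{\tau\le T\}$ there is a version $g_\nu(X_T,V_T)$ of
$\E[\xi\mid S_T]$ that does not depend on $k$. Using \eqref{hit}, we repeat step~1 in
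the single variable $v$ and get $g_\nu f_T=\partial_vF_T$ at $j=\nu$, for almost all
$(y,v)$.

For the target $1/k$, the same argument compares $gf_T$ directly with $F_T$.
\end{proof}

\head{4. EXACT UNBIASEDNESS}

Lemma~\ref{l:RB} is useful only if conditionally unbiased functionals exist. We shall
build them for $k^2$ and for negative powers of $k$, and then multiply.

Consider an interval of length $h$. We write it as $[0,h]$, but it may be located
anywhere on the time axis, so $X_0$ may be random in
Lemmas~\ref{l:flow}--\ref{l:neg}. Put $\omega=\pi/h$. For $s\in\mathbb R$ define a
diffeomorphism $\psi_s$ of $[0,h]$ by $\cot\omega\psi_s(t)=\cot\omega t-s$. These maps
form a group, and
\begin{equation}\label{psi}
\psi_s'(t)=\frac{1+\cot^2\omega t}{1+(\cot\omega t-s)^2}
=\frac1{1-s\sin2\omega t+s^2\sin^2\omega t}.
\end{equation}
The group acts on paths by $X^{(s)}_{\psi_s(t)}=\psi_s'(t)X_t$, and this action
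preserves $X_0$ and $X_h$. We orient it by setting $\Theta_sX=X^{(s)}$ if
$X_0\ge X_h$, and $\Theta_sX=X^{(-s)}$ otherwise. Denote
\[
D=|X_0-X_h|,\qquad
v(s)=\int_0^h(\Theta_sX)_t\,dt=\int_0^h\psi_{\pm s}'(t)^2X_t\,dt .
\]
Replacing $X$ by $\Theta_sX$ replaces $v(\cdot)$ by $v(s+\cdot)$. By \eqref{psi},
$|\partial_s\log\psi_s'|\le1$ and $|\partial_s^2\log\psi_s'|\le2$, whence
\begin{equation}\label{vb}
|v'|\le2v,\qquad |v''|\le8v .
\end{equation}

\begin{lem}\label{l:flow}
For every $s\in\mathbb R$ and every nonnegative or bounded functional $H$,
\[
\E H(X)=\E\Bigl[H(\Theta_sX)\,e^{s\omega D-(k^2+\omega^2)(v(s)-v(0))}\Bigr].
\]
Here $H$ may also depend on the path outside the interval, which $\Theta_s$ leaves
unchanged.
\end{lem}

\begin{proof}
By the Markov property we may fix $X_0$ and assume that $H$ depends only on the path
on $[0,h]$. Let $\varphi=\psi_{-s}$ and $g=\varphi''/\varphi'$. Under
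$\prob^{\nu,0}$, the process $X^{(s)}_t=X_{\varphi(t)}/\varphi'(t)$ solves \eqref{X}
with the drift $\alpha-g(t)X^{(s)}_t$ and another Wiener process. From \eqref{psi} we
compute
\[
g(0)=g(h)=-2s\omega,\qquad\int_0^hg\,dt=0,\qquad
g'-\tfrac12g^2=2\omega^2(1-\varphi'^2).
\]
Integrating by parts in Proposition~\ref{pr}, 1), we see that the law of $X^{(s)}$
has the density
\[
R(X)=\exp\Bigl\{s\omega(X_h-X_0)+\omega^2\int_0^h\bigl(X_t-X_t^{(-s)}\bigr)dt\Bigr\}
\]
with respect to $\prob^{\nu,0}$. Let $L$ be the density \eqref{gir}. Then
\begin{align*}
\E H&=\E^{\nu,0}[HL]=\E^{\nu,0}\bigl[(HL/R)(X^{(s)})\bigr]\\
&=\E\Bigl[H(X^{(s)})\exp\Bigl\{s\omega(X_0-X_h)
-(k^2+\omega^2)\int_0^h\bigl(X^{(s)}_t-X_t\bigr)dt\Bigr\}\Bigr].
\end{align*}
Apply this with $s$ to $H\ind_{X_0\ge X_h}$ and with $-s$ to $H\ind_{X_0<X_h}$, and
add the results.
\end{proof}

Differentiation of this identity produces an estimator of $k^2$.

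\begin{lem}\label{l:sq}
Let $d\ge5$ be an integer and $h>0$. There is a functional $\Lambda$ that is
conditionally unbiased for $k^2$ on every interval of length $dh$. For $1\le p<d/2$,
the moment $\E|\Lambda|^p$ is bounded uniformly in the position of the interval.
\end{lem}

\begin{proof}
Divide the interval into $d$ parts of length $h$. Let $v_i$ and $D_i$ correspond to
the $i$th part, and put $A_i=v_i'(0)$, $B_i=v_i''(0)$, $|A|^2=\sum_iA_i^2$. Define
\[
\Lambda=-\omega^2+\sum_{i=1}^d\Bigl(\frac{B_i+\omega D_iA_i}{|A|^2}
-\frac{2A_i^2B_i}{|A|^4}\Bigr).
\]

1. By \eqref{psi}, $|A_1|=2|\zeta|$, where $\zeta=\int_0^hX_t\sin2\omega t\,dt$. We
claim that, given the initial value, $\zeta$ has a density that is bounded uniformly
in this value.

For $\alpha=1/2$ and $X_0=0$, the process $X$ is the square of a centered
Ornstein--Uhlenbeck process, whose covariance operator $\mathcal C$ on $L^2[0,h]$ is
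injective. So $\zeta$ is a Gaussian quadratic form, and
$|\E e^{i\theta\zeta}|=\prod_n(1+4\gamma_n^2\theta^2)^{-1/4}$. Here $\gamma_n$ are the
eigenvalues of $\mathcal C^{1/2}\mathcal M\mathcal C^{1/2}$, and $\mathcal M$ is the
multiplication by $\sin2\omega t$. This operator is injective, so infinitely many
$\gamma_n$ are nonzero, and the product decays faster than any power of $|\theta|$.

In the general case choose an integer $l>1/(2\alpha)$. By additivity, $X$ has an
independent summand with parameter $1/(2l)$ started at zero, and $l$ copies of this
summand add up to the process just considered. Hence $|\E e^{i\theta\zeta}|$ is at
most the $l$th root of the above product, and the claim follows by Fourier inversion.

By the Markov property, $\prob(|A|\le\varepsilon)\le C\varepsilon^d$. The variables
$B_i$ and $D_i$ have uniformly bounded moments of all orders, by \eqref{vb} and
Proposition~\ref{pr}, 5). H\"older's inequality now gives the bound for
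$\E|\Lambda|^p$.

2. Let $G$ be a bounded function of the values of $X$ at the two ends of the whole
interval. Apply Lemma~\ref{l:flow} on the $i$th part to
$H=GA_i/(|A|^2+\varepsilon)$, and differentiate at $s=0$. This is legitimate by
\eqref{vb}, since $D_i$ and $v_i(0)$ have exponential moments of small order. We get
\[
\E\Bigl[G\Bigl(\frac{B_i+\omega D_iA_i-(k^2+\omega^2)A_i^2}{|A|^2+\varepsilon}
-\frac{2A_i^2B_i}{(|A|^2+\varepsilon)^2}\Bigr)\Bigr]=0 .
\]
Sum over $i$ and let $\varepsilon\downarrow0$. By step~1 and dominated convergence,
$\E[G(\Lambda-k^2)]=0$.
\end{proof}

Negative powers of $k$ are obtained by integrating the same identity over the record
times of the function $v$.

\begin{lem}\label{l:neg}
Let $\gamma\ge1$ and $h>0$. There is a functional $N_\gamma\ge0$ that is
conditionally unbiased for $k^{-2\gamma}$ on every interval of length $h$. For
$1\le p<1+(kh/\pi)^2$, the moment $\E N_\gamma^p$ is bounded uniformly in the
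position of the interval.
\end{lem}

\begin{proof}
1. We first estimate $s_\delta=\inf\{s\ge0:v(s)=v(0)+\delta\}$, $\delta>0$. For
$R\ge1$, the intervals $I^\pm=\{t:R\le\pm\cot\omega t\le2R\}$ have length at least
$1/(5\omega R)$. If $t\in I^\pm$ and $|\cot\omega t|-1\le s\le|\cot\omega t|$, then
$\psi_{\pm s}'(t)\ge R^2/2$. Therefore
\[
\bar v(2R):=\max_{[0,2R]}v\ge\frac1{2R}\int_0^{2R}v(s)\,ds
\ge\frac{R^3}8\min_\pm\int_{I^\pm}X_t\,dt .
\]
Integrating \eqref{bond} against $\theta^{q-1}d\theta$, we obtain
$\E(\int_IX_t\,dt)^{-q}\le C_q|I|^{-2q}$ for all $q>0$ and all intervals $I$ with
$|I|\le h$. Thus $\E\,\bar v(2R)^{-q}\le C_qR^{-q}$. By the Cauchy--Schwarz
inequality,
\[
\prob(s_\delta>2R)\le\E\bigl[(v(0)+\delta)^q\,\bar v(2R)^{-q}\bigr]
\le C_q(1+\delta)^qR^{-q}.
\]
So all $s_\delta$ are finite a.\,s., and each moment of $s_\delta$ grows at most
polynomially in $\delta$.

2. Put $w(\delta)=\delta^{\gamma-1}/\Gamma(\gamma)$ and
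$N_\gamma=\int_0^\infty n_s\,ds$, where
\[
n_s=v'(0)\,w\bigl(v(0)-v(-s)\bigr)\,e^{\omega^2(v(0)-v(-s))-s\omega D}
\quad\text{if }v(0)=\max_{[-s,0]}v,
\]
and $n_s=0$ otherwise. In the first case $v'(0)\ge0$, so $n_s\ge0$. Write
$\delta_s=v(s)-v(0)$. For a nonnegative function $G$ of $(X_0,X_h)$ and $p\ge1$,
Lemma~\ref{l:flow} yields
\begin{equation}\label{np}
\E[Gn_s^p]=\E\Bigl[G\,v'(s)^pw(\delta_s)^p\,
e^{(p-1)(\omega^2\delta_s-s\omega D)-k^2\delta_s};\ v(s)=\bar v(s)\Bigr].
\end{equation}
The running maximum $\bar v$ is locally Lipschitz, and
$\bar v'=v'\ind_{v=\bar v}$ almost everywhere. Take $p=1$, integrate \eqref{np} in
$s$, and substitute $\delta=\bar v(s)-v(0)$. This gives
\[
\E[GN_\gamma]=\E G\int_0^\infty w(\delta)e^{-k^2\delta}d\delta=k^{-2\gamma}\,\E G .
\]

3. Jensen's inequality for the probability density $(1+s)^{-2}$ gives
$N_\gamma^p\le\int_0^\infty(1+s)^{2p-2}n_s^p\,ds$. We use \eqref{np}, the bounds
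$D\ge0$ and $v'\le2v$, and the same substitution:
\[
\E N_\gamma^p\le\int_0^\infty
\E\bigl[(1+s_\delta)^{2p-2}(2v(0)+2\delta)^{p-1}\bigr]\,
w(\delta)^p\,e^{-(k^2-(p-1)\omega^2)\delta}\,d\delta .
\]
By step~1 the expectation grows at most polynomially in $\delta$. Hence the integral
converges if $(p-1)\omega^2<k^2$. No constant depends on the position of the interval.
\end{proof}

\begin{cor}\label{c:pilot}
Fix $T>0$, a parameter value $(\nu_0,k_0)$ and $1\le p<1+(k_0T/\pi)^2$. There are
functionals that are conditionally unbiased for $k$ and for $1/k$ on every interval
of length $T$, and whose $p$th absolute moments under $\prob^{\nu_0,k_0}$ are bounded
uniformly in its position.
\end{cor}

\begin{proof}
Choose $h<T$ with $p<1+(k_0h/\pi)^2$, and split the interval into parts of lengths
$(T-h)/2$, $(T-h)/2$ and $h$. Take $\Lambda_1$, $\Lambda_2$ from Lemma~\ref{l:sq} on
the first two parts, and $N_\gamma$ from Lemma~\ref{l:neg} on the third. For all
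parameter values,
$\E|\Lambda_1\Lambda_2N_\gamma|=k^{-2\gamma}\E|\Lambda_1\Lambda_2|<\infty$, because
$d\ge5$. Hence $\Lambda_1\Lambda_2N_\gamma$ is conditionally unbiased for
$k^{4-2\gamma}$, and we take $\gamma=3/2$ and $\gamma=5/2$. If $d$ is large enough,
the moment bound follows from H\"older's inequality.
\end{proof}

We can now prove the finite-sample result.

\begin{thm}\label{th:unb}
Let $a,b,\sigma,r_0,T$ be arbitrary positive numbers, and let $p_T=1+(bT/2\pi)^2$.
\begin{enumerate}[1)]
\item We have $\E a_T^*=a$ and $\E b_T^*=b$. Moreover, $\E[b_T^*\mid r_T]=b$ a.\,s.
\item If $\xi$ is any conditionally unbiased estimator of $b$ on $[0,T]$, then
$\E\phi(b_T^*-b)\le\E\phi(\xi-b)$ for every convex $\phi\ge0$.
\item If $1\le p<p_T$, then $\E|a_T^*|^p+\E|b_T^*|^p<\infty$. If $p>p_T$, then
$\E|\xi|^p=\infty$ for every conditionally unbiased estimator $\xi$ of $b$, including
$b_T^*$.
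\end{enumerate}
\end{thm}

\begin{proof}
1. By Corollary~\ref{c:pilot} and Lemma~\ref{l:RB}, the statistics $K_T$ and $Q_T$
are conditionally unbiased for $k$ and $1/k$, and they belong to $L^p$ for $p<p_T$.
Since $X_T$ and $V_T$ have all moments, $a_T^*\in L^p$ for $p<p_T$ as well.
Statement 2) follows from Lemma~\ref{l:RB} and Jensen's inequality.

2. Let $\E_y$ denote the expectation under $\prob^{\nu,0}$ given $X_T=y$. If $\xi$ is
conditionally unbiased for $k$, then by \eqref{gir}, for almost all $y$,
\begin{equation}\label{root}
\E_y[\xi e^{-\lambda V_T}]=\sqrt\lambda\;\E_y[e^{-\lambda V_T}]
\quad\text{for all }\lambda>0 .
\end{equation}
Take $\xi=K_T$ and differentiate at $\lambda=k^2$. We obtain
$\E[K_TV_T\mid X_T]=k\E[V_T\mid X_T]-1/(2k)$. Therefore
\[
\frac{2T}{\sigma^2}\,\E a_T^*=\E[X_T-x+2K_TV_T+Q_T]=\E[X_T-x+2kV_T]=\alpha T,
\]
where the last equality follows from \eqref{X}. This proves 1).

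3. The function $\lambda\mapsto\Phi_T(y;\nu,\sqrt\lambda)$ is real analytic on
$(-\pi^2/T^2,\infty)$. Indeed, so are $\sqrt\lambda\coth T\sqrt\lambda$ and the
positive function $\sqrt\lambda/\sinh T\sqrt\lambda$. The Laplace transform of a
positive measure is singular at its abscissa of convergence
\citep[Ch.~II, \S5]{Widder}. Hence $\E_ye^{\theta V_T}<\infty$ for
$\theta<\pi^2/T^2$.

Suppose that $\xi$ is conditionally unbiased for $k$ and that $\E|\xi|^p<\infty$ for
some $p>p_T$, so that $k^2/(p-1)<\pi^2/T^2$. For almost all $y$ and small
$\varepsilon>0$,
\[
\E_y\bigl[|\xi|e^{\varepsilon V_T}\bigr]\le
\bigl(\E_y[|\xi|^pe^{-k^2V_T}]\bigr)^{1/p}
\bigl(\E_ye^{(k^2+p\varepsilon)V_T/(p-1)}\bigr)^{1-1/p}<\infty .
\]
Then both expectations in \eqref{root} are analytic at $\lambda=0$, and so is their
ratio $\sqrt\lambda$. This contradiction completes the proof.
\end{proof}

\begin{remark}
In particular, for $bT>2\pi$ the estimator has finite variance, and $b_T^*$ has the
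smallest variance among conditionally unbiased estimators. For $bT<2\pi$ no estimator
in this class has finite variance. We make no claim about $p=p_T$, about estimators
that are only unconditionally unbiased, or about finite-sample optimality of $a_T^*$.
\end{remark}

\begin{remark}
The estimator $b_T^*$ can take negative values, and so must every unbiased estimator
of $b$. Indeed, suppose that $\xi\ge0$ and $\E^{\nu,k}\xi=2k$ for all $k>0$. Then
\eqref{gir} and Fatou's lemma give $\E^{\nu,0}\xi=0$. Hence $\xi=0$ a.\,s.\ for every
$k$, a contradiction.
\end{remark}

\head{5. STRONG CONSISTENCY AND ASYMPTOTIC EFFICIENCY}

We start with moment bounds.

\begin{lem}\label{l:mom}
For every $p\ge2$ there are $T_0$ and $C$ such that for all $T\ge T_0$,
\[
\E|K_T-k|^p+\E|Q_T-1/k|^p+\E|a_T^*-a|^p\le CT^{-p/2}.
\]
\end{lem}

\begin{proof}
Choose $T_0$ with $p<1+(kT_0/\pi)^2$, and let $n=\lfloor T/T_0\rfloor$. Let $\xi_i$ be
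the estimator of $k$ from Corollary~\ref{c:pilot} on $[(i-1)T_0,iT_0]$. The variables
$\xi_i-k$ are martingale differences bounded in $L^p$. By Burkholder's inequality, the
mean $\bar\xi$ of $\xi_1,\dots,\xi_n$ satisfies $\E|\bar\xi-k|^p\le Cn^{-p/2}$. By
Lemma~\ref{l:RB}, $K_T=\E[\bar\xi\mid S_T]$, which gives the bound for $K_T$. The
proof for $Q_T$ is identical. Finally, by \eqref{X} and \eqref{est},
\[
\frac{2T}{\sigma^2}(a_T^*-a)=\int_0^T\sqrt{2X_t}\,dW_t+2V_T(K_T-k)+Q_T .
\]
It remains to use the Burkholder--Davis--Gundy inequality, the bound
$\E V_T^{2p}\le CT^{2p}$, and the bounds just proved with $2p$ in place of $p$.
\end{proof}

\begin{thm}\label{th:strong}
For all positive $a$, $b$, $\sigma$, we have $(a_T^*,b_T^*)\to(a,b)$ a.\,s., as
$T\to\infty$.
\end{thm}

\begin{proof}
Let $\mathcal G_T$ be generated by $S_T$, $\{X_t,t\ge T\}$ and the null sets. These
$\sigma$-fields decrease, because $U$ and $V$ are additive, while $J$ equals $\nu$
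a.\,s.\ after the time $\tau$. For $T\ge1$, the statistic $K_1$ is conditionally
unbiased for $k$ on $[0,T]$. The Markov property and Lemma~\ref{l:RB} give
\[
\E[K_1\mid\mathcal G_T]=\E[K_1\mid S_T]=K_T .
\]
Thus $K_T$ is a reversed martingale, and it converges a.\,s.\ as $T\to\infty$ through
the rationals. By Lemma~\ref{l:mom} the limit is $k$. In the same way $Q_T\to1/k$
through the rationals.

Let $\mathcal T$ be the random set of times at which $f_T(S_T)$ is defined and
positive. If $T\in\mathcal T$, then $X_T>0$ and $T\ne\tau$. So $K_t$ and $Q_t$ are
continuous at $t=T$, by Lemma~\ref{l:law}. Hence both limits hold a.\,s.\ as
$T\to\infty$ in $\mathcal T$. By \eqref{est} and Proposition~\ref{pr}, 5), the
assertion holds along $\mathcal T$. Outside $\mathcal T$ our estimator coincides with
\eqref{dmr}, which is strongly consistent by the theorem of \citet{DMR}.
\end{proof}

To find the limit law, denote
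\[
G_T=\sqrt T(K_T-k),\qquad Z_T=\frac1{\sqrt T}\Bigl(V_T-\frac{\alpha T}{2k}\Bigr).
\]

\begin{lem}\label{l:clt}
As $T\to\infty$, the vector $(Z_T,G_T)$ converges in law to a centered Gaussian vector
$(Z,G)$ with
\[
\E Z^2=\frac{\alpha}{4k^3},\qquad \E ZG=-\frac1{2k},\qquad
\E G^2=\frac{k}{\min(\alpha,1)} .
\]
\end{lem}

\begin{proof}
1. Let $T$ run through an arbitrary sequence tending to infinity. Fix $y>0$ outside
the countably many exceptional null sets; constants may now depend on $y$. Let
$\Pi_T$ be the conditional law given $X_T=y$ and, if $\nu<0$, given also $\tau\le T$.

For real $\eta$, $\zeta$ put $\kappa=\sqrt{k^2+i\zeta}$ and $m=\sqrt{\nu^2+i\eta}$,
with principal roots. If $\nu<0$, we omit the variables $\eta$ and $U_T$ throughout
and put $m=\nu$. The series for the Bessel function gives
$\Phi_T(y;m,\kappa)=e^{-T\kappa(1+m)}\Psi_T(m,\kappa)$, where
\[
\Psi_T(m,\kappa)=e^{-(x+y)\kappa\coth\kappa T}\sum_{n\ge0}
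\frac{(xy)^{n+m/2}\rho^{2n+m+1}e^{-2n\kappa T}}{n!\,\Gamma(n+m+1)},\qquad
\rho=\frac{2\kappa}{1-e^{-2\kappa T}} .
\]
For $\nu<0$, in accordance with \eqref{L2}, we replace $\Psi_T(\nu,\kappa)$ by
$\Psi_T(\nu,\kappa)-e^{2\nu\kappa T}\Psi_T(-\nu,\kappa)$. We continue \eqref{L1} and
\eqref{L2} analytically, as well as \eqref{id} and \eqref{hit} with $\xi=K_T$. This
gives
\begin{gather}
\chi_T:=\E_{\Pi_T}e^{-i\eta U_T-i\zeta V_T}
=e^{-T(\kappa(1+m)-k\alpha)}\,\frac{\Psi_T(m,\kappa)}{\Psi_T(\nu,k)},\label{chi}\\
\E_{\Pi_T}\bigl[G_Te^{-i\eta U_T-i\zeta V_T}\bigr]=\sqrt T(\kappa-k)\chi_T .\label{chiG}
\end{gather}

2. Uniformly near $(\nu,k)$, the functions $\Psi_T$ converge to the continuous
nonvanishing function $(xy)^{m/2}(2\kappa)^{m+1}e^{-(x+y)\kappa}/\Gamma(m+1)$.
Moreover,
\begin{equation}\label{Psi}
|\Psi_T(m,\kappa)|\le Ce^{C|\kappa|-\Re m}\qquad\text{for all }\eta,\zeta
\text{ and }T\ge1 .
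\end{equation}
Indeed, $\Re\kappa\ge\max(k,|\Im\kappa|)$. Hence $|\rho|\le C|\kappa|$, and both
$\rho e^{-\kappa T}$ and $\coth\kappa T$ are bounded. This suffices for $\nu<0$. For
$\nu\ge0$ put $\mu=\Re m\ge|\Im m|$. Then
$|\Gamma(n+m+1)|\ge|\Gamma(m+1)|\ge e^{-\pi\mu/2}\Gamma(\mu+1)$, see
\citet[Eq.~5.6.7]{NIST}. Consequently
$|\Psi_T|\le Ce^{C|\kappa|}(C|\kappa|)^\mu/\Gamma(\mu+1)$, and \eqref{Psi} follows
from the inequality $t^\mu\le\Gamma(\mu+1)e^t$ with $t=eC|\kappa|$.

3. Consider $\mathcal E=\Re[\kappa(1+m)]-k\alpha$. For $\nu<0$ it equals
$\alpha(\Re\kappa-k)$. For $\nu\ge0$,
\[
\mathcal E=(\Re\kappa-k)+(\Re(\kappa m)-k\nu).
\]
Both terms are nonnegative, because $(\Re\kappa)^2=k^2+(\Im\kappa)^2$ and
$(\Re m)^2=\nu^2+(\Im m)^2$. Their sum vanishes only at $\eta=\zeta=0$. Also
$\Re(\kappa m)\ge(\Re\kappa-|\Im\kappa|)\Re m$ and $\Re m\ge\sqrt{|\eta|/2}$.

So in all cases $\mathcal E\ge\min(\alpha,1)(\Re\kappa-k)$, and $\mathcal E\ge c>0$
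outside any fixed neighborhood of the origin. By \eqref{Psi}, the integral of
$(1+|\zeta|)|\chi_T|$ outside such a neighborhood is exponentially small in $T$.

Near the origin, $\mathcal E\ge c\zeta^2$ for $\nu<0$, and
$\mathcal E\ge c(|\eta|^{1/2}+\zeta^2)$ for $\nu=0$. For $\nu>0$,
\begin{gather*}
\kappa(1+m)-k\alpha=\frac{ik\eta}{2\nu}+\frac{i\alpha\zeta}{2k}
+\frac12(\eta,\zeta)\,\Xi\,(\eta,\zeta)^\top+o(\eta^2+\zeta^2),\\
\Xi=\frac14\begin{pmatrix}k/\nu^3&-1/(k\nu)\\-1/(k\nu)&\alpha/k^3\end{pmatrix}.
\end{gather*}
Here $\det\Xi=1/(16k^2\nu^3)>0$, so $\mathcal E\ge c(\eta^2+\zeta^2)$ near the origin.
Note that $(\Xi^{-1})_{22}=4k^3$.

4. Put $Z_T'=T^{-1/2}(U_T-kT/(2\nu))$ for $\nu>0$ and $Z_T'=U_T/T^2$ for $\nu=0$. For
$\nu<0$ this coordinate is omitted. By \eqref{chi}, steps 2--3 and dominated
convergence, the Fourier transform of the law of $(Z_T',Z_T)$ under $\Pi_T$ converges
in $L^1$ to that of a density $q(z',z)$. This density is:
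\begin{itemize}
\item $\mathcal N(0,\Xi)$ for $\nu>0$;
\item the product of the L\'evy density with transform $e^{-k\sqrt{i\eta}}$ and of
$\mathcal N(0,\alpha/(4k^3))$ for $\nu=0$;
\item $\mathcal N(0,\alpha/(4k^3))$ for $\nu<0$.
\end{itemize}
After the substitution $\zeta\mapsto\zeta/\sqrt T$, the factor $\sqrt T(\kappa-k)$ in
\eqref{chiG} is bounded by $|\zeta|/(2k)$ and tends to $i\zeta/(2k)$. So the
correspondingly normalized transform \eqref{chiG} also converges in $L^1$.

Let $q_T$ be the density of $(Z_T',Z_T)$ under $\Pi_T$, and regard $G_T$ as a
function of this vector. Fourier inversion gives $q_T\to q$ and
$G_Tq_T\to\partial_zq/(2k)$ in $L^\infty$. Dividing on compact subsets of $\{q>0\}$,
we conclude that
\[
G_T-\frac1{2k}(\partial_z\log q)(Z_T',Z_T)\to0\quad\text{in }\Pi_T\text{-probability}.
\]
Thus, with $(Z',Z)$ distributed according to $q$, the limit of $G_T$ is
$G=-(\Xi^{-1}(Z',Z)^\top)_2/(2k)$ for $\nu>0$, and $G=-2k^2Z/\alpha$ for $\nu\le0$. In
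both cases $(Z,G)$ is Gaussian with the stated covariances.

This limit does not depend on $y$. The law of $X_T$ converges in total variation, and
$\prob(\tau\le T)\to1$ for $\nu<0$. Hence the conditioning can be removed.
\end{proof}

\begin{thm}\label{th:eff}
For all positive $a$, $b$, $\sigma$, the vector $\sqrt T(a_T^*-a,\,b_T^*-b)$ converges
in law, together with all its moments, to $\mathcal N(0,\Sigma)$, where
\[
\Sigma=\begin{pmatrix}\frac ab(2a-\sigma^2)_+&(2a-\sigma^2)_+\\[1mm]
(2a-\sigma^2)_+&\frac ba\max(2a,\sigma^2)\end{pmatrix}.
\]
In particular, $T\operatorname{Cov}(a_T^*,b_T^*)\to\Sigma$.
\end{thm}

\begin{proof}
We have $\sqrt T(b_T^*-b)=2G_T$ and
\[
\frac{2\sqrt T}{\sigma^2}(a_T^*-a)=2kZ_T+\frac{2V_T}TG_T+\frac{X_T-x+Q_T}{\sqrt T}.
\]
By Lemmas~\ref{l:mom} and~\ref{l:clt}, the right-hand side converges in law, jointly
with $G_T$, to $2kZ+\alpha G/k$. This variable has variance $\alpha\nu_+/k$, and its
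covariance with $G$ is $\nu_+$. Returning to $a$, $b$, $\sigma$ gives $\Sigma$. The
moments converge by Lemma~\ref{l:mom}.
\end{proof}

\begin{remark}
For $2a>\sigma^2$, the matrix $\Sigma$ is the inverse of the limiting Fisher
information per unit time,
\[
\frac1{\sigma^2}\begin{pmatrix}2b/(2a-\sigma^2)&-1\\-1&a/b\end{pmatrix}.
\]
So the Cram\'er--Rao bound is attained asymptotically. For $2a\le\sigma^2$, the error
of $a_T^*$ is $o(T^{-1/2})$ in every $L^p$, and $\Sigma_{22}=\sigma^2b/a$ is the
Cram\'er--Rao bound for $b$ in the model where $a$ is known. This is the sense in which
the estimator is efficient for all parameters. If $2a<\sigma^2$, then after the time
$\tau$ the value of $a$ can even be read off from $J_T$. We do not substitute it into
\eqref{est}, since the proof of unbiasedness needs the same formula on $\{\tau>T\}$
and on $\{\tau\le T\}$.
\end{remark}

\head{6. COMPARISON OF THE ESTIMATORS}

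According to \citet{PrR} and \citet[Eq.~(2.8)]{PoR}, the limiting covariance matrix of
the estimator \eqref{dmr} is
\[
\tilde\Sigma=\begin{pmatrix}\frac ab(2a+\sigma^2)&2a+\sigma^2\\[1mm]
2a+\sigma^2&\frac{2b}a(a+\sigma^2)\end{pmatrix}.
\]
Therefore
\[
\tilde\Sigma-\Sigma=\bigl(\sigma^2+\min(2a,\sigma^2)\bigr)
\begin{pmatrix}a/b&1\\1&b/a\end{pmatrix}.
\]
This matrix is nonnegative definite and has a positive diagonal. Thus the new
estimator removes the bias and also lowers the asymptotic variance of both
coordinates, at every parameter value. For $2a\le\sigma^2$ the asymptotic variance for
$b$ is divided by $2+2a/\sigma^2$. Table~\ref{tab} evaluates these formulas at several
of the parameter values used by \citet{DMR}.

\begin{table}[ht]
\centering
\caption{Asymptotic variances of the normalized errors\label{tab}}
\begin{tabular}{ccccccc}\toprule
$a$&$b$&$\sigma$&$\tilde a_T$&$a_T^*$&$\tilde b_T$&$b_T^*$\\\midrule
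1&1&1&3&1&4&2\\
2&1&1&10&6&3&2\\
3&1&2&30&6&$14/3$&2\\
1&1&2&6&0&10&4\\
1&1&3&11&0&20&9\\\bottomrule
\end{tabular}
\end{table}

\renewcommand{\refname}{\normalsize\normalfont BIBLIOGRAPHY}
\end{document}
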